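\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fL}{\mathscr{L}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pnhat}{\hat{\mathbb{P}}_n}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\lb}{\lambda}

\begin{document}

\title{On the Amount of Smoothing Needed to Bootstrap\\ Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is determined exactly how fast a smoothed hinge or pinball loss may approach the non-smooth loss if the bootstrap of support vector machines (SVMs) is to remain consistent. For convolution with a symmetric log-concave density, the critical bandwidth is the height of this density at its $n^{-1/2}$-quantile. Above it, Efron's bootstrap is consistent uniformly over all distributions. Below it, every estimator of the finite sample distribution fails at a generic fixed distribution for which the kink of the loss is reached. The same failure occurs for every convex approximation of the loss with error $O(n^{-1/2})$, and in particular for the original SVM.
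\end{abstract}

\section{Introduction}

Statistical inference with a support vector machine needs an approximation of its sampling distribution. For a fixed regularization parameter and a fixed, twice continuously differentiable convex loss, asymptotic normality was proven by \cite{Hable2012}, see also \cite{VaynessSangnier2026}, and consistency of Efron's bootstrap by \cite{ChristmannHable2013}. The results in \cite{Hable2012,ChristmannHable2013} ask nothing of the unknown distribution $P$ apart from moments. They exclude the hinge loss and the pinball loss. As a remedy, \cite{ChristmannHable2013} points to \cite[Remark 3.5]{Hable2012}, where such a loss is replaced by a smooth one within any prescribed precision $\ve$. This leaves open how small $\ve$ can be for a sample of size $n$.

Smoothing with a bandwidth $\ve_n\to0$ is well studied for linear models, see \cite{Horowitz1998,FernandesGuerreHorta2021,HePanTanZhou2023} for quantile regression and \cite{ZhouXiaZhang2026} for classification. The theory for quantile regression, like that for the unsmoothed linear SVM in \cite{KooEtAl2008}, rests on continuous or smoother densities of the data. In the other direction, the bootstrap is known to fail at points where a functional is not differentiable \cite{Duembgen1993,FangSantos2019}, and near such points there are obstructions to \emph{locally uniform} inference by any method \cite{LeebPoetscher2006,HiranoPorter2012}. These obstructions do not exclude consistency at each fixed $P$, which is the type of statement proven in \cite{ChristmannHable2013}. Indeed, subsampling restores it whenever a limit law exists \cite{PolitisRomano1994}.

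Our aim is to find the exact range of $\ve_n$ to which the theorem of \cite{ChristmannHable2013} extends. If the loss is convolved with a symmetric log-concave density $\rho$ with distribution function $F$, the critical bandwidth turns out to be
\[
\ve_n^*=\rho\bigl(F^{-1}(n^{-1/2})\bigr).
\]
It is governed by the tails of $\rho$. Its order is $n^{-1/2}$ for the logistic density, $n^{-1/2}\log^2 n$ for the standard $C^\infty$ mollifier, and $n^{-1/4}$ for the Epanechnikov density. Above $\ve_n^*$ the bootstrap is consistent uniformly in $P$. Below $\ve_n^*$ no method is consistent even pointwise, be it subsampling, the $m$-out-of-$n$ bootstrap, or anything else. We also settle the critical case and show that no convex approximation improves on the logistic one. To our knowledge, neither the threshold nor a pointwise impossibility result for SVMs was known before.

Section 2 introduces SVMs with smoothed losses. The results are stated in Section 3. Section 4 collects the tools and gives the proofs.

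\section{Support Vector Machines with Smoothed Losses}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ with distribution $P$ on $\cZ=\cX\times\cY$. Let $k$ be a kernel on $\cX$ with reproducing kernel Hilbert space $H$ and feature map $\Phi(x)=k(\cdot,x)$. We write $Qg=\int g\,dQ$. Two problems will be treated together. For $z=(x,y)$ put
\[
\begin{array}{lllll}
\mbox{classification:} & \cY=\{-1,1\}, & \tau=1, & \Psi(z)=y\Phi(x), & b(z)=1,\\
\mbox{quantile regression:} & \cY=\R, & \tau\in(0,1), & \Psi(z)=\Phi(x), & b(z)=y,
\end{array}
\]
and define the residual of $f\in H$ and the loss by
\[
r_f(z)=\langle f,\Psi(z)\rangle-b(z),\qquad \ell(r)=\max\{r,0\}-\tau r .
\]
Then $\ell(r_f(z))$ is the hinge loss in the first problem and the pinball loss in the second.

Throughout, $\ell_n:\R\to\R$ are convex functions such that $\|\ell_n-\ell\|_\infty$ is finite and tends to zero. The choice $\ell_n=\ell$ is allowed. Since $\ell_n$ and $\ell$ have the same slopes at $\pm\infty$, the right derivative of $\ell_n$ is $F_n-\tau$, where $F_n$ is the distribution function of some random variable $\xi_n$. Thus $\ell_n$ is $1$-Lipschitz, and its subdifferential is
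\begin{equation}\label{subdiff}
\partial\ell_n(r)=1-\tau-\Theta_n(r),\qquad \Theta_n(r):=\bigl[\Pr(\xi_n>r),\,\Pr(\xi_n\ge r)\bigr].
\end{equation}
For a fixed $\lb>0$, the SVM based on $\ell_n$ is
\[
S_n(Q)=\arg\min_{f\in H}\ Q\bigl(\ell_n(r_f)-\ell_n(r_0)\bigr)+\lb\|f\|^2 .
\]
Subtracting the loss of the zero function only serves to avoid moment conditions. We write $S(Q)$ for the SVM based on $\ell$, and $R_P:=r_{S(P)}$ for its residual.

The main example is \emph{convolution smoothing}. Here $\xi$ has a symmetric log-concave density $\rho$ with distribution function $F$, the bandwidths satisfy $0<\ve_n\to0$, and
\begin{equation}\label{conv}
\ell_n(r)=\Ex\,\ell(r-\ve_n\xi).
\end{equation}
Then $\xi_n=\ve_n\xi$, the second derivative of $\ell_n$ is $\rho_n(r)=\rho(r/\ve_n)/\ve_n$, and $\|\ell_n-\ell\|_\infty=\ve_n\Ex|\xi|/2$. The uniform density gives a Huber-type loss. The logistic density turns the hinge loss into $\ve_n\log(1+\exp((1-yf(x))/\ve_n))$.

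Let $\Pn$ be the empirical measure, and let $\Pnhat$ be the empirical measure of $n$ independent draws from $\Pn$. The finite sample distribution of the SVM and its bootstrap estimate \cite{Efron1979} are
\[
\fL_n(P)=\fL\bigl(\sqrt n\,(S_n(\Pn)-S_n(P))\bigr),\qquad
\hat\fL_n=\fL\bigl(\sqrt n\,(S_n(\Pnhat)-S_n(\Pn))\,\big|\,Z_1,\dots,Z_n\bigr).
\]
As in \cite{ChristmannHable2013}, laws on $H$ are compared by $\dBL(\nu,\nu')=\sup_{\varphi\in\BL_1(H)}|\nu\varphi-\nu'\varphi|$, where $\BL_1$ consists of the $1$-Lipschitz functions bounded by $1$. A \emph{distribution estimator} is any sequence of measurable maps $T_n$ from $\cZ^n$ to the probability measures on $H$. Independent randomization is permitted. We call $(T_n)$ \emph{consistent at $P$} if $\dBL(T_n,\fL_n(P))\to0$ in probability under $P$.

\section{Consistency and Inconsistency of Bootstrap SVMs}

The following assumption is in force from now on.

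\begin{assumption}\label{ass}
The set $\cX\subset\R^d$ is a compact cube, and $k$ is continuous with $0<k(x,x)\le1$ on $\cX$. In classification, $k$ is the restriction of a real analytic kernel on $\R^d\times\R^d$.
\end{assumption}

The bound $k(x,x)\le1$ is a normalization. Gaussian RBF, exponential, polynomial and linear kernels are covered, the homogeneous ones if $0\notin\cX$.

Let $\cA$ be the set of distributions on $\cZ$ which have a Lebesgue density, with counting measure on $\cY$ in classification. Under the total variation distance, $\cA$ is a complete separable metric space. The lower bounds concern its open subset
\[
\cP=\{P\in\cA:\ P(R_P>0)>0\}.
\]
In quantile regression, $\cP$ contains all positive densities and is dense in $\cA$. In classification, $P\in\cP$ means that an observation lies beyond the margin with positive probability. Some condition of this kind is needed, because the hinge loss is linear until the margin is reached. For a Gaussian RBF kernel, $\cP$ is non-empty exactly if $\lb<1/2$, see Lemma \ref{gap}.

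Recall that a set is \emph{meagre} if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre subset of $\cP$ is dense in $\cP$.

For convolution smoothing, let $I(p)=\rho(F^{-1}(p))$, so that $\ve_n^*=I(n^{-1/2})$. The exact criterion is
\begin{equation}\label{C}
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \gamma_n(M)=0,\qquad\mbox{where}\quad
\gamma_n(M):=\frac{I(M/\sqrt n)}{M\,\ve_n}.
\end{equation}
By Lemma \ref{profile}, $\gamma_n(M)$ is non-increasing in $M$, and $\gamma_n(M)\ge\gamma_n(1)/M$ for $1\le M\le\sqrt n/2$. Hence \eqref{C} holds if $\ve_n/\ve_n^*\to\infty$ and fails if $\liminf\ve_n/\ve_n^*=0$. Our main result is the following.

\begin{theorem}\label{main}
Let $\ell_n$ be given by \eqref{conv}.
\begin{enumerate}
\item[(a)] If $\ve_n/\ve_n^*\to\infty$, then $\sup_P\Ex_P\,\dBL(\hat\fL_n,\fL_n(P))\to0$, where the supremum is over all distributions on $\cZ$.
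\item[(b)] If \eqref{C} holds, then the bootstrap is consistent at every $P$ with $P(R_P=0)=0$, and in particular at every $P\in\cP$.
\item[(c)] If \eqref{C} fails, then for every distribution estimator the set of $P\in\cP$ at which it is consistent is meagre.
\end{enumerate}
\end{theorem}

So if any method is consistent on a non-empty open subset of $\cP$, then Efron's bootstrap is consistent on all of $\cP$. The usual tail asymptotics make the criterion explicit:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
density $\rho(u)$ & order of $I(p)$, $p\to0$ & \eqref{C} holds if and only if\\
\hline
logistic, Laplace & $p$ & $\ve_n\sqrt n\to\infty$\\
Gaussian & $p\sqrt{\log(1/p)}$ & $\ve_n\sqrt{n/\log n}\to\infty$\\
$c\exp(-1/(1-u^2))$ on $(-1,1)$ & $p\log^2(1/p)$ & $\ve_n\sqrt n/\log^2n\to\infty$\\
$c\,(1-u^2)^a$ on $(-1,1)$, $a>0$ & $p^{a/(a+1)}$ & $\liminf\ve_n n^{a/(2a+2)}>0$\\
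Epanechnikov, triangular & $p^{1/2}$ & $\liminf\ve_n n^{1/4}>0$\\
uniform & $1$ & never\\
\hline
\end{tabular}
\end{center}
For instance, with $\ve_n=n^{-1/3}$ the bootstrap is uniformly consistent for Gaussian smoothing, whereas no method is consistent on $\cP$ for Epanechnikov smoothing. In both cases each single $\ell_n$ has the smoothness required in \cite{ChristmannHable2013}.

The first row of the table cannot be improved by any other convex approximation.

\begin{theorem}\label{universal}
If $\liminf\sqrt n\,\|\ell_n-\ell\|_\infty<\infty$, then for every distribution estimator the set of $P\in\cP$ at which it is consistent is meagre. This applies in particular to the unsmoothed SVM.
\end{theorem}

The target in Theorem \ref{main} is the smoothed SVM $S_n(P)$. One might hope to reach $S(P)$ itself by a bias correction or by a different estimator. This is impossible at the rate $\sqrt n$.

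\begin{theorem}\label{anyest}
Let $\tilde f_n:\cZ^n\to H$ be measurable and let $(T_n)$ be a distribution estimator. Put $\tilde\fL_n(P)=\fL(\sqrt n(\tilde f_n-S(P)))$. Then the set of $P\in\cP$ for which $\sqrt n\|\tilde f_n-S(P)\|$ is bounded in probability and $\dBL(T_n,\tilde\fL_n(P))\to0$ in probability is meagre.
\end{theorem}

In all three theorems, the distributions at which a method fails do not depend on $n$ and have no atoms. A generic density is of course irregular, and we claim no inconsistency for smooth densities.

\section{Proofs}

\subsection{Tools for the proofs}

We start with two known results. The first is the general representer theorem in our notation. It applies to $S$ as well, since $\ell_n=\ell$ is allowed.

\begin{lemma}[{\cite{ChristmannVanMessemSteinwart2009}, see also \cite[Chapter 5]{SteinwartChristmann2008}}]\label{repr}
For every distribution $Q$, the minimizer $S_n(Q)$ exists and is unique. A function $f\in H$ equals $S_n(Q)$ if and only if there is a measurable $h$ with $h(z)\in\partial\ell_n(r_f(z))$ for all $z$ and
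\begin{equation}\label{foc}
2\lb f=-Q(h\Psi).
\end{equation}
\end{lemma}

In particular $\|S_n(Q)\|\le1/(2\lb)$. The objective is $2\lb$-strongly convex, and $(Q'-Q)(h\Psi)$ is a subgradient at $S_n(Q)$ of the objective for $Q'$. Hence
\begin{equation}\label{stab}
\|S_n(Q')-S_n(Q)\|\le\frac{\|(Q'-Q)(h\Psi)\|}{2\lb},\qquad
\|S_n(Q)-S(Q)\|^2\le\frac{\|\ell_n-\ell\|_\infty}{\lb}.
\end{equation}
The second bound follows by evaluating both objectives at both minimizers. By the first, $S_n$ and $S$ are Lipschitz in total variation, uniformly in $n$. This also shows that $\cP$ is open.

\begin{lemma}[{Le Cam's two-point bound, see \cite[Chapter 2, Lemma 2.6]{Tsybakov2009}}]\label{lecam}
For distributions $Q,Q'$ on $\cZ$, laws $\nu,\nu'$ on $H$ and every $T_n$,
\[
\Ex_Q\,\dBL(T_n,\nu)+\Ex_{Q'}\,\dBL(T_n,\nu')\ \ge\ \tfrac12\,e^{-n\,\mathrm{KL}(Q',Q)}\,\dBL(\nu,\nu'),
\]
where $\mathrm{KL}$ is the Kullback--Leibler divergence.
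\end{lemma}

The next lemma explains the role of $\gamma_n(M)$. If it is small, then $\rho_n$ is nearly constant in relative terms on intervals of length $n^{-1/2}$, wherever $\rho_n$ is large. If it is not small, then the tail of $\xi_n$ dies out on that scale. The concavity of $I$ is classical, see \cite{Bobkov1996}.

\begin{lemma}\label{profile}
With $I(0)=I(1)=0$, the function $I$ is concave and symmetric on $[0,1]$. Let $0<M\le\sqrt n/2$ and $\gamma=\gamma_n(M)$.
\begin{enumerate}
\item[(i)] If $B\gamma\le1/2$ and $|s-t|\le B/\sqrt n$, then $|\rho_n(s)-\rho_n(t)|\le 2B\gamma\,\rho_n(t)+2M\gamma$.
\item[(ii)] If $\Pr(\xi_n>u_n)=M/\sqrt n$, then $0\le u_n\le1/(2M\gamma)$, and
$\Pr(\xi_n>u_n+v/\sqrt n)\le(M/\sqrt n)\,e^{-\gamma v}$ for all $v\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative $I'=(\log\rho)'\circ F^{-1}$ is non-increasing, so $I$ is concave. Hence $I$ is non-decreasing on $[0,1/2]$ and $I(p)/p$ is non-increasing. We take $\rho=0$ at the end points of its support, so that $\rho_n=I(F_n)/\ve_n$ everywhere. Put $p=M/\sqrt n$.

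(i) On $[p,1-p]$ the function $I$ is Lipschitz with constant $I(p)/p$. Projecting an argument onto this interval increases $I$ by an amount in $[0,I(p)]$. Therefore
\[
|\rho_n(s)-\rho_n(t)|\le M\gamma+\sqrt n\,\gamma\,|F_n(s)-F_n(t)|.
\]
Fix $t$ and let $\Delta<\infty$ be the supremum of the left side over $|s-t|\le B/\sqrt n$. Then $\Delta\le M\gamma+B\gamma(\rho_n(t)+\Delta)$, which gives (i).

(ii) We have $\rho_n(u_n)=M\gamma$. Also $u_n\rho_n(u_n)\le1/2$, because $\rho_n$ is non-increasing on $[0,\infty)$. At a point where $1-F_n=a\in(0,p]$, the hazard rate of $\xi_n$ is $I(a)/(a\ve_n)\ge I(p)/(p\ve_n)=\sqrt n\gamma$. Integration gives the tail bound.
\end{proof}

We say that $P$ \emph{has a gap} if $P(|R_P|<t)=0$ for some $t>0$.

\begin{lemma}\label{gap}
\begin{enumerate}
\item[(i)] If $P\in\cP$, then the law of $R_P$ under $P$ has no atoms, and $R_P$ has strictly opposite signs at the ends of some line segment $\Gamma\subset\cZ$.
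\item[(ii)] The distributions with a gap are dense in $\cP$.
\item[(iii)] In classification with a Gaussian RBF kernel, $\cP\ne\emptyset$ if and only if $\lb<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P\in\cP$ and $f=S(P)$. In quantile regression, (i) is clear. For (ii), move every point $(x,y)$ with $0<|f(x)-y|<t$ vertically by $t$, away from the graph of $f$. This preserves $x$ and the sign of the residual, and hence \eqref{foc}. The image of $P$ lies in $\cP$, has a gap, and tends to $P$ as $t\to0$.

In classification, there is a point with $y'f(x')>1$, so $f\ne0$. By \eqref{foc}, $2\lb\|f\|^2=P(-h\,Yf(X))$, where $-h\in[0,1]$ vanishes on $\{Yf(X)>1\}$. Thus $P(0<Yf(X)\le1)>0$, and $f$ is not constant. By \eqref{foc}, $f$ is real analytic, so its level sets are null sets. In particular $|f(x)|<1$ for some $x$, and the segment from $(x,y')$ to $(x',y')$ completes (i). For (ii), let $c<1$ be close to $1$ and put
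\[
P_c=c\,P\big(\cdot\cap\{Yf(X)<1\}\big)+c'\,P\big(\cdot\cap\{Yf(X)>c^{-2}\}\big),
\]
where $c'$ makes the total mass one. The residual of $cf$ is less than $c-1$ on the first set and greater than $1/c-1$ on the second. So $cf$ satisfies \eqref{foc} for $P_c$. Hence $P_c\in\cP$ has a gap, and $P_c\to P$ as $c\to1$.

(iii) If $\lb\ge1/2$, then $\|S(P)\|_\infty\le1$ for all $P$. Let $\lb<1/2$. Take an interior point $x$, a short vector $e\neq0$, and $g=(\Phi(x-e)+\Phi(x+e))/2$. Then $g(x)>g(x\pm e)>2\lb$. So there is a $c\in(0,1)$ with $cg(x)>2\lb>cg(x\pm e)$. Let $Y=1$, and spread the masses $c/2$, $1-c$, $c/2$ over small balls around $x-e$, $x$, $x+e$. By \eqref{foc}, the SVM is $c/(2\lb)$ times the average of $\Phi$ over the two outer balls. It exceeds $1$ on the middle ball.
\end{proof}

\subsection{Proof of Theorem \ref{main} (a) and (b)}

For (a), let $P$ depend on $n$ in an arbitrary way. For (b), fix $P$ with $P(R_P=0)=0$. By Lemma \ref{gap} (i), this covers every $P\in\cP$. The proof has three steps:
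\begin{enumerate}
\item The estimation error solves a linear equation with a random operator.
\item This operator is close to a deterministic one in the sense of quadratic forms. Relative comparisons of this type are used for the logistic loss in \cite{Bach2010}.
\item The resulting sample mean is bootstrapped by the coupling argument of \cite{BickelFreedman1981}.
\end{enumerate}
The symbols $O_p$ and $o_p$ refer to the joint law of the sample and the bootstrap sample.

\medskip\emph{Step 1.}
Let $Q$ be either $\Pn$ or $\Pnhat$. For every bounded non-random function $g$ with values in a Hilbert space,
\begin{equation}\label{var}
\Ex\|(Q-P)g\|^2\le\frac2n\,\sup_z\|g(z)\|^2 .
\end{equation}
Put $f_n=S_n(P)$, $g_n=\ell_n'(r_{f_n})\Psi$ and $w_n=\rho_n(r_{f_n})$. By \eqref{stab} and \eqref{var}, $\sqrt n\|S_n(Q)-f_n\|=O_p(1)$. Let $w_Q(z)$ be the average of $\rho_n$ between $r_{f_n}(z)$ and $r_{S_n(Q)}(z)$. Define the self-adjoint operators
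\[
K_n=2\lb+P(w_n\Psi\otimes\Psi),\quad K_Q=2\lb+Q(w_n\Psi\otimes\Psi),\quad \tilde K_Q=2\lb+Q(w_Q\Psi\otimes\Psi).
\]
All three are bounded below by $2\lb$. Subtracting the equations \eqref{foc} for $Q$ and $P$ gives
\begin{equation}\label{lin}
\tilde K_Q\,(S_n(Q)-f_n)=-(Q-P)g_n .
\end{equation}

\emph{Step 2.}
Concavity gives $I(p)\ge2\rho(0)p$ for $p\le1/2$, so $\gamma_n(M)\ge2\rho(0)/(\sqrt n\,\ve_n)$. Thus \eqref{C}, which holds in both parts, implies $\sqrt n\,\ve_n\to\infty$. Since $w_n\le\rho(0)/\ve_n$, inequality \eqref{var} in the Hilbert--Schmidt norm yields
\begin{equation}\label{HS}
\|K_Q-K_n\|=o_p(1).
\end{equation}
Consider the event $\sqrt n\|S_n(Q)-f_n\|\le B$. Its probability is close to one for large $B$, uniformly in $n$. In case (a), Lemma \ref{profile} (i) with $M=1$ shows that on this event, for large $n$,
\[
|w_Q-w_n|\le2B\gamma_n(1)\,w_n+2\gamma_n(1),\qquad\mbox{where }\gamma_n(1)\to0 .
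\]
In case (b), let $\eta>0$ and take $M$ with $B\limsup_n\gamma_n(M)<1/2$. On the same event, for large $n$,
\[
|w_Q-w_n|\le2B\gamma_n(M)\,w_n+2M\gamma_n(M)\,1\{|r_{f_n}|\le\eta\}+\rho_n(\eta/2).
\]
The last term tends to zero because $u\rho(u)\to0$ as $u\to\infty$. By \eqref{stab}, $\Ex\,Q(|r_{f_n}|\le\eta)\le P(|R_P|\le2\eta)$ for large $n$, and this bound tends to zero with $\eta$. We choose first $B$ large, then $M$ large, and then $\eta$ small.

In both cases, multiply by $\langle v,\Psi\rangle^2$ and integrate with respect to $Q$. Together with \eqref{HS} and $2\lb\|v\|^2\le\langle K_nv,v\rangle$, we obtain
\[
|\langle(\tilde K_Q-K_n)v,v\rangle|\le\zeta_n\langle K_nv,v\rangle\quad\mbox{for all }v\in H,\qquad\zeta_n=o_p(1).
\]
That is, $K_n^{-1/2}\tilde K_QK_n^{-1/2}$ is within $\zeta_n$ of the identity. If $\zeta_n<1$, it follows that $\|\tilde K_Q^{-1}-K_n^{-1}\|\le\zeta_n/(2\lb(1-\zeta_n))$. We use \eqref{lin} for both choices of $Q$ and get
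\begin{equation}\label{expansion}
\begin{aligned}
\sqrt n\,(S_n(\Pn)-S_n(P))&=-K_n^{-1}\sqrt n\,(\Pn-P)g_n+o_p(1),\\
\sqrt n\,(S_n(\Pnhat)-S_n(\Pn))&=-K_n^{-1}\sqrt n\,(\Pnhat-\Pn)g_n+o_p(1).
\end{aligned}
\end{equation}

\emph{Step 3.}
Let $\nu_n$ and $\hat\nu_n$ be the images of $P$ and $\Pn$ under $g_n$. Both live on the fixed compact set $\{c\,\Phi(x):|c|\le1,\ x\in\cX\}$. Partition this set into finitely many cells of small diameter and apply Chebyshev's inequality to the cell frequencies. This shows that the quadratic Wasserstein distance $W_2(\hat\nu_n,\nu_n)$ is $o_p(1)$.

Given the data, draw $n$ independent pairs from an optimal coupling of $\hat\nu_n$ and $\nu_n$. The two centered sums, divided by $\sqrt n$, differ by at most $W_2(\hat\nu_n,\nu_n)$ in $L_2$. Hence the conditional law of $\sqrt n(\Pnhat-\Pn)g_n$ and the law of $\sqrt n(\Pn-P)g_n$ are at distance $o_p(1)$ in $W_2$. Since $\|K_n^{-1}\|\le1/(2\lb)$, \eqref{expansion} gives $\dBL(\hat\fL_n,\fL_n(P))=o_p(1)$. As $\dBL\le2$, the expectation tends to zero too. \hfill$\blacksquare$

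\subsection{Proof of Theorem \ref{main} (c) and Theorem \ref{universal}}\label{sec:lower}

The idea is to put a small lump of probability at a point $z_n$ near the kink. Under one distribution the lump holds the fitted value at $z_n$ in place. Under a second one, which no test can reliably tell from the first, it does not. Two-point arguments against uniform estimability of sampling distributions appear in \cite{LeebPoetscher2006}. Baire's theorem was applied to the bootstrap in \cite{PutterVanZwet1996}, where it shows that exceptional sets are small. The steps are:
\begin{enumerate}
\item Both hypotheses imply the same tail property of $\xi_n$.
\item We localize in $\cP$, so that all constants become uniform.
\item For a distribution with a gap and a lump, the SVM obeys a scalar equation.
\item We separate the two finite sample distributions.
\item We spread out the lump and apply a category argument.
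\end{enumerate}

\emph{Step 1.}
We claim that there are $A\ge1$, a subsequence of $\N$, and along it numbers $t_n\to0$ and $p_n$ with $\sqrt n\,p_n\to\infty$, such that
\begin{gather}
\Pr(|\xi_n|\ge t)=O(n^{-1/2})\quad\mbox{for every }t>0,\label{B1}\\
\Pr\Bigl(t_n-\frac A{\sqrt n}\le\xi_n\le t_n\Bigr)\ge p_n,\qquad
\Pr\Bigl(\xi_n>t_n+\frac v{\sqrt n}\Bigr)\le\frac{A\,p_n}{1+v}\quad\mbox{for all }v\ge0.\label{B2}
\end{gather}
If \eqref{C} fails, a diagonal argument gives $\beta>0$, a subsequence, and $M_n\to\infty$ with $M_n\le\sqrt n/2$ and $\gamma_n(M_n)\ge\beta$. The points $u_n$ of Lemma \ref{profile} (ii) tend to zero. By that lemma and symmetry, the claim holds with
\[
t_n=u_n+\frac1{\beta\sqrt n},\qquad p_n=\frac{M_n}{2\sqrt n},\qquad A=\max\{1,1/\beta\}.
\]
In Theorem \ref{universal}, we have $\|\ell_n-\ell\|_\infty\le C/\sqrt n$ along a subsequence, for some $C\ge1$. For $t>0$,
\[
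t\Pr(\xi_n\ge t)\le\int_0^t(1-F_n(u))\,du=(\ell-\ell_n)(t)-(\ell-\ell_n)(0)\le\frac{2C}{\sqrt n},
\]
and the left tail is bounded in the same way. So the claim holds with $t_n=8C/\sqrt n$, $p_n=1/2$ and $A=16C$. In Steps 3 and 4, $n$ runs through the subsequence.

\medskip\emph{Step 2.}
For $P\in\cP$ and $z\in\cZ$ define
\[
h_P=1\{R_P>0\}-\tau,\qquad q_{P,z}=-\frac{h_P\,\langle\Psi(\cdot),\Psi(z)\rangle}{2\lb},\qquad \sigma^2(P,z)=\mathrm{Var}_P(q_{P,z}).
\]
By \eqref{foc} and Lemma \ref{gap} (i), $R_P(z)=Pq_{P,z}-b(z)$. The function $\sigma$ is continuous on $\cP\times\cZ$, because $R_P$ depends continuously on $P$ in the supremum norm and $P(R_P=0)=0$.

Let $P_0\in\cP$. In quantile regression, assume that $P_0$ has a positive density. Then $\sigma(P_0,z)>0$ at every zero $z$ of $R_{P_0}$. Indeed, in classification $q_{P_0,z}$ has mean $1$ and vanishes with positive probability. In quantile regression it takes both signs with positive probability, since $k(x',x)>0$ for $x'$ near $x$.

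Take a segment $\Gamma$ for $P_0$ from Lemma \ref{gap} (i). By compactness there are $\sigma_0>0$ and an open neighborhood $V\subset\cP$ of $P_0$ such that, for all $P\in V$,
\begin{equation}\label{V}
\begin{gathered}
R_P\mbox{ has strictly opposite signs at the ends of }\Gamma,\\
\sigma(P,z)>\sigma_0\mbox{ at every zero }z\in\Gamma\mbox{ of }R_P.
\end{gathered}
\end{equation}
Countably many such sets $V$ cover a dense open subset of $\cP$. It therefore suffices to prove meagreness within one $V$, which we now fix. Put $\kappa(z)=\|\Psi(z)\|^2/(2\lb)$ and $\kappa_0=\inf_z\kappa(z)$. Then $0<\kappa_0\le\kappa(z)\le1/(2\lb)$.

\medskip\emph{Step 3.}
The following lemma will be used again for Theorem \ref{anyest}.

\begin{lemma}\label{scalar}
Assume \eqref{B1} and let $P\in V$ have a gap. Let $0<m_n\to0$, and let $\alpha_n:\Gamma\to\R$ be continuous with $\sup_\Gamma|\alpha_n|\to0$. For large $n$ there are $z_n\in\Gamma$ with $R_P(z_n)\to0$ and functions $q_n$ with $|q_n|\le1/(2\lb)$ and $\sigma_n^2:=\mathrm{Var}_P(q_n)\ge\sigma_0^2$, such that the following holds. Put $\kappa_n=\kappa(z_n)$ and
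\[
Q_n^s=(1-m_n)\Bigl(1+\frac{s\,(q_n-Pq_n)}{\sqrt n}\Bigr)P+m_n\delta_{z_n}.
\]
Let $\hat Q$ be the empirical measure of $n$ draws from $Q_n^s$. Let $r$ and $\hat r$ be the residuals of $S_n(Q_n^s)$ and $S_n(\hat Q)$ at $z_n$. Then there are $\theta\in\Theta_n(r)$ and $\hat\theta\in\Theta_n(\hat r)$ with
\begin{align}
r-\kappa_nm_n\theta&=\alpha_n(z_n)+n^{-1/2}\bigl(s\sigma_n^2+o(1)\bigr),\label{pop}\\
\hat r-\kappa_nm_n\hat\theta&=\alpha_n(z_n)+n^{-1/2}\bigl(s\sigma_n^2+\sigma_nN_n+o_p(1)\bigr).\label{emp}
\end{align}
Here \eqref{pop} is uniform for $s$ in bounded sets, and for fixed $s$ the variables $N_n$ converge in law to $N(0,1)$.
\end{lemma}

\begin{proof}
Choose $t>0$ such that $G=\{|R_P|\ge t\}$ has $P(G)=1$. Put $h_n=F_n(R_P)-\tau$, and define $q_{n,z}$ like $q_{P,z}$ with $h_n$ in place of $h_P$. By \eqref{B1}, $h_n\to h_P$ uniformly on $G$. So the continuous functions
\[
a_n(z)=(1-m_n)Pq_{n,z}-m_n\kappa(z)(1-\tau)-b(z)
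\]
converge to $R_P$ uniformly on $\Gamma$. By \eqref{V} and the intermediate value theorem, for large $n$ there is a $z_n\in\Gamma$ with $a_n(z_n)=\alpha_n(z_n)$. Put $q_n=q_{n,z_n}$. Then $R_P(z_n)\to0$. Hence $z_n\notin G$ and, by \eqref{V}, $\sigma_n\ge\sigma_0$ for large $n$.

Let $Q$ be $Q_n^s$ or $\hat Q$, and write $Q=Q_G+m'\delta_{z_n}$ with $Q_G$ concentrated on $G$. By \eqref{stab}, there are numbers $\eta_n\to0$ such that $\|S_n(Q)-S(P)\|\le\eta_n$, in the empirical case with probability tending to one. The function $h$ in \eqref{foc} for $Q$ then satisfies
\[
|h(z)-h_n(z)|\le D_n(z):=\Pr\bigl(|\xi_n-R_P(z)|\le\eta_n\bigr).
\]
By Fubini's theorem, the gap, \eqref{B1} and Lemma \ref{gap} (i),
\[
PD_n\le\Pr(|\xi_n|\ge t/2)\,\sup_{u\in\R}P(|R_P-u|\le\eta_n)=o(n^{-1/2}).
\]
Thus $Q_GD_n=o(n^{-1/2})$ for $Q_n^s$, and $Q_GD_n=o_p(n^{-1/2})$ for $\hat Q$ by Markov's inequality.

Now take the inner product of \eqref{foc} with $\Psi(z_n)$ and use \eqref{subdiff}. The residual $r'$ of $S_n(Q)$ at $z_n$ satisfies
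\[
r'=Q_Gq_n-m'\kappa_n(1-\tau-\theta')-b(z_n)+O(Q_GD_n),\qquad\theta'\in\Theta_n(r').
\]
For $Q_n^s$ we have $m'=m_n$ and $Q_Gq_n=(1-m_n)(Pq_n+s\sigma_n^2/\sqrt n)$. This gives \eqref{pop}. For $\hat Q$ we have $m'-m_n=o_p(n^{-1/2})$, since the variance of $m'$ is at most $m_n/n$. Moreover, $Q_Gq_n$ is the sample mean of the bounded function $q_n1_G$, whose variance under $Q_n^s$ is $\sigma_n^2+o(1)$. Lindeberg's theorem gives \eqref{emp}.
\end{proof}

\emph{Step 4.}
Let $N$ be standard normal and put $c=\Pr(\sigma_0N\ge A+3)>0$. Choose $\Lambda>0$ with $\Pr(|N|\ge\lb\kappa_0\Lambda)\le c/4$, and set
\[
v_1=\frac{A\Lambda}{2\lb},\qquad s_1=\frac1{\sigma_0^2}\Bigl(\frac{(A+1)\Lambda}{2\lb}+v_1+1\Bigr).
\]
These constants are the same for all $P\in V$. For $P\in V$ with a gap, apply Lemma \ref{scalar} with
\[
m_n=\frac{\Lambda}{\sqrt n\,p_n},\qquad \theta_n=\Pr(\xi_n>t_n),\qquad \alpha_n(z)=t_n-\kappa(z)\,m_n\Bigl(\theta_n+\frac{p_n}2\Bigr).
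\]
This is allowed, because $m_n\to0$ and, by \eqref{B2} with $v=0$,
\begin{equation}\label{alpha}
t_n-\frac{(A+1)\Lambda}{2\lb\sqrt n}\le\alpha_n\le t_n .
\end{equation}

First let $s=0$. Consider any $r'\in\R$ and $\theta'\in\Theta_n(r')$. If $r'>t_n$, then $\theta'\le\theta_n$. If $r'<t_n-A/\sqrt n$, then $\theta'\ge\theta_n+p_n$ by \eqref{B2}. In either case,
\[
|r'-\kappa_nm_n\theta'-\alpha_n(z_n)|>\frac{\kappa_nm_np_n}2\ge\frac{\kappa_0\Lambda}{2\sqrt n}.
\]
By \eqref{pop}, $r$ therefore lies in $[t_n-A/\sqrt n,\,t_n]$ for large $n$. By \eqref{emp} and $\sigma_n\le1/(2\lb)$, so does $\hat r$ with probability at least $1-c/4-o(1)$. Hence
\begin{equation}\label{stiff}
\Pr\bigl(\sqrt n(\hat r-r)>A\bigr)\le c/4+o(1)\qquad\mbox{under }Q_n^0 .
\end{equation}

Now let $s=s_1$. Since $\theta\ge0$, \eqref{pop} and \eqref{alpha} give $r>t_n+v_1/\sqrt n$ for large $n$. By \eqref{B2},
\[
\sqrt n\,\kappa_nm_n\theta\le\frac{A\Lambda}{2\lb(1+v_1)}\le1 .
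\]
Subtract \eqref{pop} from \eqref{emp} and use $\hat\theta\ge0$. This yields $\sqrt n(\hat r-r)\ge\sigma_nN_n-1+o_p(1)$, and so
\begin{equation}\label{soft}
\Pr\bigl(\sqrt n(\hat r-r)\ge A+1\bigr)\ge c-o(1)\qquad\mbox{under }Q_n^{s_1}.
\end{equation}
The function $f\mapsto\min\{1,\max\{0,\langle f,\Psi(z_n)\rangle-A\}\}$ belongs to $\BL_1(H)$. Thus \eqref{stiff} and \eqref{soft} imply
\begin{equation}\label{sep}
\dBL\bigl(\fL_n(Q_n^0),\fL_n(Q_n^{s_1})\bigr)\ge\tfrac34c-o(1).
\end{equation}

\emph{Step 5.}
Let $\bar Q_n^s\in\cA$ arise from $Q_n^s$ by replacing $\delta_{z_n}$ with the uniform distribution on a small neighborhood of $z_n$ in $\cZ$. We take the neighborhood independent of $s$ and disjoint from $G$.

Fix $n$ and let the neighborhood shrink. Moving mass within it changes the objective by an amount which tends to zero, uniformly over $\|f\|\le1/(2\lb)$ and over all distributions, empirical ones included. This holds because $\ell_n$ is Lipschitz and $\Psi$ and $b$ are continuous. By strong convexity the change in the minimizers tends to zero uniformly, too. Hence $S_n(\bar Q_n^s)\to S_n(Q_n^s)$ and, by coupling the samples, $\fL_n(\bar Q_n^s)\to\fL_n(Q_n^s)$, both uniformly in $s$.

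By \eqref{sep}, we can therefore choose the neighborhoods so that $\dBL(\fL_n(\bar Q_n^0),\fL_n(\bar Q_n^{s_1}))\ge c/2$ for large $n$. Furthermore, $\bar Q_n^s\to P$ in total variation, uniformly for bounded $s$. Bounding $\mathrm{KL}$ by the $\chi^2$-divergence gives
\begin{equation}\label{KL}
n\,\mathrm{KL}(\bar Q_n^s,\bar Q_n^0)\le s^2\sigma_n^2\le\frac{s^2}{4\lb^2}.
\end{equation}

Let $(T_n)$ be a distribution estimator and put $e_n(Q)=\Ex_Q\,\dBL(T_n,\fL_n(Q))$. By Lemma \ref{lecam}, for all large $n$ in the subsequence,
\begin{equation}\label{twopoint}
\max\{e_n(\bar Q_n^0),\,e_n(\bar Q_n^{s_1})\}\ge c_1:=\frac c8\,\exp\Bigl(-\frac{s_1^2}{4\lb^2}\Bigr).
\end{equation}
The constant $c_1$ does not depend on $P$. Each $e_n$ is continuous in total variation, because $Q\mapsto Q^{\otimes n}$ and $S_n$ are. So the sets
\[
E_j=\{Q\in V:\ e_n(Q)\le c_1/2\mbox{ for all }n\ge j\},\qquad j\in\N,
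\]
are closed in $V$. Their union contains every $Q\in V$ at which $(T_n)$ is consistent.

Suppose that some $E_j$ has non-empty interior. By Lemma \ref{gap} (ii), the interior contains a $P$ with a gap. It then also contains $\bar Q_n^0$ and $\bar Q_n^{s_1}$ for large $n$, which contradicts \eqref{twopoint}. Thus every $E_j$ is nowhere dense, and both assertions follow. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{anyest}}

We combine the construction of Section \ref{sec:lower} with an analytic continuation argument in the spirit of \cite{HiranoPorter2012}. Step 1 fixes the constants, Step 2 produces a kink in the target, and Step 3 derives a contradiction.

\medskip\emph{Step 1.}
Fix $V$ and $\sigma_0$ as in \eqref{V}. For $D\in\N$ put $J=\lceil(2D+3)/\sigma_0^2\rceil$ and $\eta=1/(8J)$. By Montel's theorem and the identity theorem, there is an $\eta'\in(0,\eta]$ such that every entire function $g$ with $|g(s)|\le\exp(|s|^2/(8\lb^2))$ on $\mathbb C$ satisfies
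\begin{equation}\label{montel}
\sup_{-1\le s\le0}|g(s)-g(0)|\le\eta'\quad\Longrightarrow\quad|g(1)-g(0)|\le\eta .
\end{equation}
Let $E_{D,j}$ be the set of $Q\in V$ such that, for all $n\ge j$,
\[
Q^{\otimes n}\bigl(\sqrt n\|\tilde f_n-S(Q)\|\le D\bigr)\ge\frac34,\qquad
\Ex_Q\,\dBL(T_n,\tilde\fL_n(Q))\le\frac{\eta'}8\,e^{-1/(4\lb^2)} .
\]
The first quantity is upper semicontinuous in $Q$ and the second is continuous, so $E_{D,j}$ is closed in $V$. The union over $D,j\in\N$ contains all $Q\in V$ with the two properties in the theorem. It remains to show that $E_{D,j}$ has empty interior. Suppose not, and take an interior point $P$ with a gap.

\medskip\emph{Step 2.}
Apply Lemma \ref{scalar} with $\ell_n=\ell$, so that $\xi_n=0$, and with $m_n=n^{-1/4}$ and $\alpha_n=0$. Let $|s|\le1$. If $r<0$, then $\theta=1$, which contradicts \eqref{pop} for large $n$. If $r>0$, then $\theta=0$. So $r$ is the positive part of the right side of \eqref{pop}. For sufficiently small neighborhoods in the definition of $\bar Q_n^s$, it follows that
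\[
\sqrt n\;r_{S(\bar Q_n^s)}(z_n)=\sigma_n^2\max\{s,0\}+o(1)\qquad\mbox{uniformly in }|s|\le1 .
\]
For large $n$ all these $\bar Q_n^s$ lie in $E_{D,j}$. Lemma \ref{lecam} and \eqref{KL} then give $\dBL(\tilde\fL_n(\bar Q_n^s),\tilde\fL_n(\bar Q_n^0))\le\eta'/2$.

Consider the statistic $W=\sqrt n\,r_{\tilde f_n}(z_n)$ and write $\Ex_s$ for expectation under $\bar Q_n^s$. Fix a sufficiently large $n$. Then $|W|\le D+1$ with probability at least $3/4$ under $\bar Q_n^0$, and
\begin{equation}\label{regular}
\bigl|\Ex_s\varphi(W-\sigma_n^2\max\{s,0\})-\Ex_0\varphi(W)\bigr|\le\eta'\qquad\mbox{for all }\varphi\in\BL_1(\R),\ |s|\le1 .
\end{equation}

\emph{Step 3.}
The density of $\bar Q_n^s$ with respect to $\bar Q_n^0$ is $1+s(q_n-Pq_n)1_G/\sqrt n$. Hence $g(s)=\Ex_s\varphi(W)$ is a polynomial in $s$. For complex $s$, the Cauchy--Schwarz inequality gives
\[
|g(s)|\le\bigl(1+|s|^2\sigma_n^2/n\bigr)^{n/2}\le\exp\bigl(|s|^2/(8\lb^2)\bigr).
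\]
By \eqref{regular} for $s\le0$ and \eqref{montel}, $|\Ex_1\varphi(W)-\Ex_0\varphi(W)|\le\eta$. By \eqref{regular} for $s=1$, applied to $\varphi(\cdot+\sigma_n^2)$, we also have $|\Ex_1\varphi(W)-\Ex_0\varphi(W+\sigma_n^2)|\le\eta$. So a shift by $\sigma_n^2$ changes $\Ex_0\varphi(W)$ by at most $2\eta$, for every $\varphi\in\BL_1(\R)$. Iterating $J$ times yields
\[
|\Ex_0\varphi(W+J\sigma_n^2)-\Ex_0\varphi(W)|\le2J\eta=\tfrac14 .
\]
Choose $\varphi\in\BL_1(\R)$ with values in $[0,1]$, equal to $1$ on $[-D-1,D+1]$ and to $0$ outside $(-D-2,D+2)$. Since $J\sigma_n^2\ge2D+3$, we have $\Ex_0\varphi(W)\ge3/4$ and $\Ex_0\varphi(W+J\sigma_n^2)\le1/4$. This contradiction proves the theorem. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Bach2010}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4:384--414, 2010.

\bibitem{BickelFreedman1981}
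P.~J. Bickel and D.~A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.}, 9:1196--1217, 1981.

\bibitem{Bobkov1996}
S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.}, 24:35--48, 1996.

\bibitem{ChristmannHable2013}
A.~Christmann and R.~Hable. On the consistency of the bootstrap approach for support vector machines and related kernel based methods. arXiv:1301.6944, 2013.

\bibitem{ChristmannVanMessemSteinwart2009}
A.~Christmann, A.~Van Messem, and I.~Steinwart. On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Stat. Interface}, 2:311--327, 2009.

\bibitem{Duembgen1993}
L.~D\"umbgen. On nondifferentiable functions and the bootstrap. \emph{Probab. Theory Related Fields}, 95:125--140, 1993.

\bibitem{Efron1979}
B.~Efron. Bootstrap methods: another look at the jackknife. \emph{Ann. Statist.}, 7:1--26, 1979.

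\bibitem{FangSantos2019}
Z.~Fang and A.~Santos. Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.}, 86:377--412, 2019.

\bibitem{FernandesGuerreHorta2021}
M.~Fernandes, E.~Guerre, and E.~Horta. Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.}, 39:338--357, 2021.

\bibitem{Hable2012}
R.~Hable. Asymptotic normality of support vector machine variants and other regularized kernel methods. \emph{J. Multivariate Anal.}, 106:92--117, 2012.

\bibitem{HePanTanZhou2023}
X.~He, X.~Pan, K.~M. Tan, and W.-X. Zhou. Smoothed quantile regression with large-scale inference. \emph{J. Econometrics}, 232:367--388, 2023.

\bibitem{HiranoPorter2012}
K.~Hirano and J.~R. Porter. Impossibility results for nondifferentiable functionals. \emph{Econometrica}, 80:1769--1790, 2012.

\bibitem{Horowitz1998}
J.~L. Horowitz. Bootstrap methods for median regression models. \emph{Econometrica}, 66:1327--1351, 1998.

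\bibitem{KooEtAl2008}
J.-Y. Koo, Y.~Lee, Y.~Kim, and C.~Park. A Bahadur representation of the linear support vector machine. \emph{J. Mach. Learn. Res.}, 9:1343--1368, 2008.

\bibitem{LeebPoetscher2006}
H.~Leeb and B.~M. P\"otscher. Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. \emph{Econometric Theory}, 22:69--97, 2006.

\bibitem{PolitisRomano1994}
D.~N. Politis and J.~P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.}, 22:2031--2050, 1994.

\bibitem{PutterVanZwet1996}
H.~Putter and W.~R. van Zwet. Resampling: consistency of substitution estimators. \emph{Ann. Statist.}, 24:2297--2318, 1996.

\bibitem{SteinwartChristmann2008}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, New York, 2008.

\bibitem{Tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

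\bibitem{VaynessSangnier2026}
E.~Vayness and M.~Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.

\bibitem{ZhouXiaZhang2026}
S.~Zhou, J.~Xia, and J.~Zhang. Statistical inference for smoothed support vector machines in high dimensions: from offline to online data. arXiv:2605.15911, 2026.

\end{thebibliography}

\end{document}
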